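\documentclass[aip,cha,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Vanishing seizure threshold in excitatory neuronal populations with neuron-specific ATP stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a heterogeneous, all-to-all coupled population of excitatory quadratic integrate-and-fire neurons with instantaneous synapses, in which each neuron spends its own store of adenosine triphosphate (ATP) and is slowed by an ATP-gated current. In the neural mass model of ketogenic diet introduced by Eydam, Franovi\'c and Kang, the neurons share one ATP pool, and slow ATP production protects the asynchronous state. We prove that individual stores remove this protection. Let $\tau$ be the production time, $K\ge K_0>0$ the coupling and $\epsilon\le1$ the ATP cost of a spike, with $\kappa=K/\epsilon$ large. The excitability distribution belongs to a class that includes every Lorentzian. In the thermodynamic limit, for $A\kappa\le\tau\le a\kappa^3$ with constants $a$ and $A$, an arbitrarily weak excitatory pulse drives any asynchronous state into a seizure, in which a macroscopic fraction of the neurons fire within a time of order one. In the same window, and from every initial condition, a sparse random pulse sequence of arbitrarily small total size almost surely keeps the firing rates from converging. The exponent three is sharp: for $\tau\ge A\kappa^3$ and $\epsilon\log\kappa\le1$, the weakest pulse that evokes a seizure from a stationary asynchronous state within time $\tau$ is of order $1/\kappa$. For the shared pool with Lorentzian heterogeneity, the required pulse is at least of order $\sqrt{\epsilon\tau}$ whenever $\tau\ge A\kappa$.
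\end{abstract}

\maketitle

\begin{quotation}
Neural mass models usually treat fatigue as a property of the whole population, although each neuron tires from its own spikes. We show that this simplification can decide whether a model of metabolic therapy predicts protection or extreme fragility. A depleted common pool of ATP moves all neurons away from threshold together. Individual stores instead hold every active neuron close to its own threshold, which cancels the heterogeneity that keeps the population asynchronous. For a large excitatory network whose coupling is strong compared with the cost of a spike, we identify a wide window of slow production rates in which any excitatory pulse, however small, grows into a population-wide discharge. We also determine, up to constants, where this window ends.
\end{quotation}

\section{Introduction}\label{sec:intro}

Next-generation neural mass models describe large populations of quadratic integrate-and-fire (QIF) neurons exactly by a few ordinary differential equations \cite{OA,LBS,MPR}. The reduction does not apply directly when each neuron carries a slow variable driven by its own spikes. The usual remedy is to replace these variables by a common one, driven by the population rate \cite{Gast,Ferrara}. This step has been argued to be accurate for narrow heterogeneity and slow adaptation \cite{Ferrara}.

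Eydam, Franovi\'c and Kang \cite{EFK} used a common variable to model the ketogenic diet, a treatment for epilepsy thought to act in part through ATP-gated potassium channels \cite{LY}. Their numerical bifurcation analysis shows that sufficiently slow ATP production replaces seizure-like oscillations by asynchronous firing at a low rate. They left open what happens when each neuron has its own ATP concentration, and expected significant deviations. The question bears on their main conclusion, because simulations of more detailed networks associate slow ATP production with more synchrony rather than less \cite{Cunningham,Ching,Joo}.

Adaptation is known to produce population bursts \cite{vVH}. The work closest to ours is that of Pietras, Clusella and Montbri\'o \cite{PCM}. They found an exactly reducible form of individual adaptation, in which the spike train is replaced by the net input current. They observed that individual adaptation narrows the frequency distribution and promotes synchrony, whereas strong common adaptation suppresses it. This mechanism also underlies our results. On the rigorous side, Cormier, L\"ocherbach and Schmutz \cite{CLS} obtained a spectral criterion for local stability in stochastic networks with individual synaptic depression. These works do not determine how large a stimulus an asynchronous state can withstand.

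Here we answer that question for the network of Ref.~\onlinecite{EFK} with individual, spike-driven ATP stores. Let $K$ be the coupling, bounded away from zero, and let $\epsilon\le1$ be the cost of a spike, with $\kappa=K/\epsilon$ large. In the thermodynamic limit we prove that the seizure threshold is zero for production times from order $\kappa$ up to order $\kappa^3$. For slower production it is at most of order $1/\kappa$, and we give a matching lower bound for stationary states over one production time, provided $\epsilon\log\kappa\le1$. The proofs use no closure, averaging or linearization. Their classical ingredients are the Sturm and Lyapunov inequalities and the Liouville transformation \cite{Hartman}. The main new device is a change of clock that compares two solutions of the coupled network neuron by neuron.

Section~\ref{sec:micro} introduces the model and the single-neuron estimates. Section~\ref{sec:mf} defines the mean-field system and treats the shared pool. Section~\ref{sec:stab} states the theorems and analyzes the growth of perturbations, and Sec.~\ref{sec:switch} completes the proofs. Section~\ref{sec:sum} discusses the results and their limits.

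\section{Model of microscopic dynamics}\label{sec:micro}

We normalize the maximal ATP concentration to one and give each of the $N$ neurons its own concentration $C_j\in(0,1]$:
\begin{equation}\label{eq:net}
\dot V_j=V_j^2+\eta_j+KS(t)+I_{\rm ext}(t)-\alpha\frac{V_j}{C_j},\qquad \dot C_j=\frac{1-C_j}{\tau}.
\end{equation}
When $V_j$ reaches $+\infty$, the neuron fires, $V_j$ is reset to $-\infty$, and $C_j$ is multiplied by $e^{-\epsilon}$. The signal $S$ is the sum of all spike trains divided by $N$. Replacing every $C_j$ by one variable with $\dot C=(1-C)/\tau-\epsilon SC$ gives the shared pool of Ref.~\onlinecite{EFK}. The stimulus consists of excitatory pulses. A pulse of size $\delta\ge0$ raises every potential by $\delta$.

Rescaling time and voltage, we set $\alpha=2$. An isolated neuron is then active exactly when $\eta>1$. Angle brackets denote population averages. We assume that the distribution $G$ of the excitabilities satisfies
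\begin{equation}\label{eq:G}
G\text{ has a bounded density},\qquad \langle\sqrt{\eta_+}\rangle<\infty,\qquad \varphi_0:=G\big((1,\infty)\big)>0 .
\end{equation}
Every Lorentzian qualifies. Throughout, $0<\epsilon\le1$, $\tau\ge2$, and
\[
\kappa=K/\epsilon,\qquad \lambda=\epsilon\tau .
\]

Drop the index $j$ and put $p=1/C$ and $u=V-p$. Between spikes,
\begin{equation}\label{eq:u}
du=(u^2-x)\,dt+dH,\qquad \dot p=-\frac{p(p-1)}{\tau},\qquad x=\Phi(p)-\eta,
\end{equation}
where $\Phi(p)=p^2-p(p-1)/\tau$, and $H=\int(KS+I_{\rm ext})\,dt$ is nondecreasing and right-continuous. We call $x$ the \emph{depth} of the neuron, since it is the current needed to bring it to threshold. The depth \emph{at} a spike means its value just before the spike.

Equation~\eqref{eq:u} is interpreted through $w=u-H$, which solves $\dot w=(w+H)^2-x$. The angle $2\arctan w$ crosses $\pi$ with speed $2$. Spike times therefore depend continuously on $\eta$, on the initial state with finite $u$, and on $H$ under bounded almost everywhere convergence.

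For $p\ge1$ we have $p^2/2\le\Phi\le p^2\le p\Phi'\le2p^2$. Hence the depth is nonincreasing between spikes, with speed at most $2p^3/\tau$, and a spike at depth $x$ raises it by at most $14\epsilon(\eta+x)$. The spike count $n(t)$ obeys the ATP balance
\begin{equation}\label{eq:bal}
\epsilon\,[n(t)-n(s)]=\log\frac{p(t)}{p(s)}+\frac1\tau\int_s^t(p-1)\,dt' .
\end{equation}

We need two classical inequalities. If the neuron does not fire in an open interval, then every Lipschitz $f$ vanishing at the ends of that interval satisfies
\begin{equation}\label{eq:sturm}
\int f^2\,(dH-x\,dt)\le\int\dot f^2\,dt .
\end{equation}
Indeed, for compactly supported $f$ the left side equals $\int(-2f\dot fu-f^2u^2)\,dt$, and the general case follows by approximation.

Next, between consecutive spikes a time $l$ apart, $\Psi=\exp(-\int u\,dt)$ vanishes at both ends and satisfies $4\max\Psi^2/l\le\int\dot\Psi^2dt=\int\Psi^2(dH-x\,dt)$. So $l(\Delta H+\eta_+l)\ge4$, where $\Delta H$ is the input received. Summing with the Cauchy--Schwarz inequality, with $H$ counted from time zero, gives
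\begin{equation}\label{eq:count}
n(t)\le1+\tfrac12\sqrt{tH(t)}+\tfrac12t\sqrt{\eta_+}.
\end{equation}

The first lemma shows that an individual store holds the neuron near threshold, whatever its excitability.

\begin{lemma}\label{lem:one}
Suppose that from some time on $dH=I(t)\,dt+dh$, with $|h|\le\sigma$.

(a) If $I\le I_1$, then every subsequent spike, except possibly the first, occurs at a depth of at most $I_1+\sigma^2$.

(b) If $I\ge I_0$ and $m\ge\max(1,\eta+I_0)$, then after a waiting time depending only on $m,\epsilon,\tau$,
\[
x\ge I_0-Mm\,(\sigma^2+\lambda^{-2}+\tau^{-2/3}),
\]
where $M$ is an absolute constant.
\end{lemma}

\begin{proof}
(a) Between consecutive spikes $w=u-h$ runs from $-\infty$ to $+\infty$, and $\dot w=(w+h)^2+I-x$. If the depth at the second spike exceeded $I_1+\sigma^2$, it would do so throughout the interval. Then $\dot w<0$ near $w=0$, and $w$ could not cross zero.

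(b) Put $P=\sqrt{2m}$, $\Omega=12P(\sigma+\lambda^{-1}+\tau^{-1/3})$ and $l=6/\Omega$. Call the neuron driven while $x<I_0-\Omega^2$. A driven neuron has $p\le P$.

It also fires in every open interval of length $l$. Otherwise we apply \eqref{eq:sturm} to a half sine wave and use
\[
\int f^2dh=-2\int f\dot fh\,dt\ge-\int(\dot f^2+\sigma^2f^2)\,dt .
\]
This gives $\Omega^2-\sigma^2\le2\pi^2/l^2<0.6\,\Omega^2$, which is false.

During a time $l$, recovery lowers $\log p$ by at most $Pl/\tau\le\epsilon/2$. A driven stretch therefore lasts at most $l(2+2\epsilon^{-1}\log P)$, where $l\le\tau^{1/3}$. During the stretch, $\log p$ never falls more than $Pl/\tau$ below its starting value. Since $x$ only jumps upward, every stretch except an initial one starts at $x=I_0-\Omega^2$. Thus $x\ge I_0-\Omega^2-2P^3l/\tau$ after the waiting time, and $2P^3l/\tau\le P^2\tau^{-2/3}$.
\end{proof}

\section{Mean-field system}\label{sec:mf}

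An initial condition for the infinite population is a probability law for $(\eta,u,p)$, with $u$ finite, $p\ge1$ and marginal $G$. A \emph{solution} is a nondecreasing, right-continuous function $R$ such that the neurons \eqref{eq:u} satisfy
\begin{equation}\label{eq:mf}
R(t)=\langle n(t)\rangle\qquad\text{when}\qquad H=KR+H_{\rm ext},
\end{equation}
where $H_{\rm ext}$ is the accumulated stimulus. The firing rate is $r=\dot R$ wherever $R$ is absolutely continuous. Our results hold for every solution, so uniqueness is not needed.

\begin{proposition}\label{prop:ex}
Solutions exist for all times. If the neurons of \eqref{eq:net} are sampled independently from the initial law, then almost surely every sequence of network sizes $N\to\infty$ has a subsequence along which the mean spike count converges almost everywhere to a solution.
\end{proposition}

\begin{proof}
Almost surely the empirical initial laws converge weakly and $\sqrt{\eta_+}$ is uniformly integrable under them. Averaging \eqref{eq:count} bounds the mean count on each finite interval, uniformly in $N$. In particular, spikes do not accumulate. Helly's theorem provides a convergent subsequence, with right-continuous limit $R$. The integral $\int_0^tn$ depends continuously on the initial state and the input, and is dominated through \eqref{eq:count}. Hence $\int_0^tR=\int_0^t\langle n\rangle$ for all $t$.
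\end{proof}

To construct stationary solutions, fix a constant input $I$. A neuron with $\eta+I\le1$ rests at $p=1$, $u=-\sqrt{1-\eta-I}$. A neuron firing once per period $T$ must have
\[
C(t)=1-\frac{1-e^{-\epsilon}}{1-e^{-\epsilon-T/\tau}}\,e^{-t/\tau},\qquad 0<t<T .
\]
Such an orbit exists exactly when $\eta+I$ is the lowest Dirichlet eigenvalue of $-\partial_t^2+\Phi(1/C)$ on $(0,T)$. As $T$ grows, the interval lengthens and the potential decreases, so this eigenvalue falls continuously and strictly from $\infty$ to $1$. The frequency $\nu(\mu)$ at $\mu=\eta+I$ is therefore continuous, with $\nu(\mu)\le\sqrt{\mu_+}/\pi$. By the intermediate value theorem, $r_*=\langle\nu(\eta+Kr_*)\rangle$ has a root. Any root, with uniformly distributed firing phases, defines a \emph{stationary asynchronous state}.

More generally, let $r_b$ be the contribution to $r$ of the neurons with $\eta\le b$. We say that a solution \emph{settles} if, for every $b\le\infty$, the rate $r_b$ exists at late times and has a finite limit as $t\to\infty$. Stationary asynchronous states settle. The proofs use only $b=\infty$ and one large $b$, so for $G$ bounded above they use only the convergence of $r$.

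For comparison, consider the shared pool with a Lorentzian of center $\bar\eta$ and half-width $\Delta$. In terms of $g=2/C$ and the mean potential $v$, the equations of Ref.~\onlinecite{EFK} read
\begin{equation}\label{eq:pool}
\dot r=\frac\Delta\pi+(2v-g)r,\qquad
\dot v=\bar\eta-\pi^2r^2+v^2+Kr-gv+I_{\rm ext},\qquad
\dot g=g\Big(\epsilon r+\frac1\tau-\frac g{2\tau}\Big).
\end{equation}

\begin{proposition}\label{prop:pool}
Let $K\ge K_0>0$ and $\tau\ge A\kappa$, where $A$ is large in terms of $\bar\eta,\Delta,K_0$. Put $g_0=\sqrt{\lambda\Delta/\pi}$. After a pulse of size at most $g_0/10$ is applied to an equilibrium of \eqref{eq:pool} with $r,g>0$, the rate stays at most $2\Delta/(\pi g_0)$ forever.
\end{proposition}

\begin{proof}
Consider the region
\[
g\ge g_0,\qquad gr\ge\frac{\Delta}{2\pi},\qquad r\le\frac{2\Delta}{\pi g_0},\qquad |v|\le\frac{g_0}5 .
\]
The flow points strictly inward on each face. On the first, $\dot g>\epsilon\Delta/(2\pi)-g_0^2/(2\tau)=0$. On the second, $d(gr)/dt\ge g[\Delta/\pi-(7/5+1/(2\tau))gr]>0$. On the third, $\dot r\le\Delta/\pi-3g_0r/5<0$. On the last, the term $v(v-g)$ points inward and has size at least $4g_0^2/25$. It dominates the other terms because $\lambda\ge AK$.

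An equilibrium satisfies $g=2(1+\lambda r)$, $g/2-v=\Delta/(2\pi r)$ and $(g/2-v)^2=g^2/4+\pi^2r^2-Kr-\bar\eta$. Here $r\le g/(2\lambda)$ and $Kr\le g/(2A)$. As $A\to\infty$, these relations force in turn $g\to\infty$, $v/g\to0$, $gr\to\Delta/\pi$ and $g^2/g_0^2\to2$, uniformly in $K,\epsilon,\tau$. The equilibrium thus lies in the region, with $|v|\le g_0/10$.
\end{proof}

\section{Stability analysis of the mean-field model}\label{sec:stab}

Fix any $\varphi\in(0,\varphi_0)$. A \emph{seizure} is an open time interval of length at most $L_*$ in which more than a fraction $\varphi$ of all neurons fire. The constant $L_*$ is supplied by the theorem. By Lemma~\ref{lem:calm} below, the background rate is only of order $1/\lambda$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:G} and fix $K_0>0$. There are positive constants $a,A,L_*$, depending only on $G,\varphi,K_0$, such that the following holds whenever
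\begin{equation}\label{eq:stand}
K\ge K_0,\qquad 0<\epsilon\le1,\qquad \kappa\ge A,\qquad \tau\ge A\kappa .
\end{equation}
Take an unstimulated solution that settles, and apply a single pulse of size $\delta$ at a sufficiently late time. The required lateness does not depend on $\delta$, and for a stationary asynchronous state any time will do.

(a) If $\tau\le a\kappa^3$, every $\delta>0$ evokes a seizure within a time $A\sqrt{\tau/\kappa}\,\log(2+1/\delta)$.

(b) If $\tau\ge a\kappa^3$, every $\delta\ge A/\kappa$ evokes a seizure within a time $\kappa$.

(c) If $\tau\ge A\kappa^3$, $\epsilon\log\kappa\le1$, and the solution is a stationary asynchronous state, then no $\delta\le a/\kappa$ evokes a seizure within a time $\tau$.
\end{theorem}

The instability in (a) cannot be avoided by a different choice of initial condition.

\begin{theorem}\label{thm:never}
Assume \eqref{eq:G}, \eqref{eq:stand} and $\tau\le a\kappa^3$. Take any initial condition and any $\sigma_0>0$. At the times $t_k=k^3$, $k\ge1$, apply independent pulses $\delta_k$ that are uniform on $[0,2^{-k}\sigma_0]$. Consider any random solution that does not anticipate the stimulus, meaning that the input before $t_k$ is independent of $\delta_k$ for each $k$. With probability one, this solution does not settle.
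\end{theorem}

Such solutions exist. The finite networks do not anticipate the stimulus, and independence survives the subsequential limits in law given by the compactness argument of Proposition~\ref{prop:ex}.

The exponent three has a simple heuristic explanation, which the proofs do not use. A slowly recovering neuron needs a time of order $\tau^{1/3}$ to pass through its saddle-node bifurcation \cite{Haberman}. A pulse $\delta$ received during this passage advances its spike by about $\delta\tau^{2/3}$. At rate $1/\lambda$, the advanced spikes return an input of about $\kappa\tau^{-1/3}\delta$, so the gain exceeds one when $\tau\ll\kappa^3$.

From now on \eqref{eq:G} and \eqref{eq:stand} are in force. The letters $c$ and $M$ denote positive constants that depend only on $G,\varphi,K_0$ and may change from line to line. We choose $a$ small and then $A$ large. Put $\theta=10^{-8}$ and $\chi=(\varphi_0-\varphi)/5$.

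\subsection{Structure of asynchronous firing}

We call the neurons with $\eta\le b$ the \emph{core}, where $b$ is fixed in the next lemma. Let $F_t(X)$ be the fraction of all neurons that belong to the core and have depth at most $X$ at time $t$.

\begin{lemma}\label{lem:calm}
There are constants $b,c_1,M_1$, depending only on $G,\varphi,K_0$, with the following property. Suppose that a solution settles and that the stimulus has finite total size. Then there is a rational $r_0$ with $c\le\lambda r_0\le M$ such that, with
\[
I_1=(1+\theta)Kr_0,\qquad Y=\theta Kr_0+M(\lambda^{-2}+\tau^{-2/3}),
\]
the following hold at all late times:

(i) $r_0\le r_b\le r\le(1+\theta)r_0$;

(ii) $I_1-x\le Y$ for every core neuron;

(iii) $F_t(X)\ge2c_1\min(X/\epsilon,1)$ for all $X\ge\max(2I_1,Y)$, and $F_t(X)\ge\varphi+4\chi$ if in addition $X\ge M_1\epsilon$.
\end{lemma}

\begin{proof}
Let $\bar r$ and $\bar r_b$ be the limiting rates. At late times we apply Lemma~\ref{lem:one} with $I=Kr$ and with $h$ the remaining stimulus, so that $\sigma$ is as small as we wish.

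(i) By Lemma~\ref{lem:one}(a), a neuron has $p\le\bar p:=e\sqrt{2(\eta_++K\bar r+1)}$ after its second late spike. By \eqref{eq:bal}, it fires at most $2+\epsilon^{-1}\log\bar p+\bar pt/\lambda$ late spikes in a time $t$. Averaging gives
\[
\lambda\bar r\le\langle\bar p\rangle\le M\big(1+\sqrt{K\bar r}\big),\qquad \lambda(\bar r-\bar r_b)\le\langle\bar p\,\mathbf 1_{\eta>b}\rangle .
\]
Since $K/\lambda\le1/A$, we obtain $K\bar r\le M/A$ and $\lambda\bar r\le M$.

Now fix a compact subinterval of $(1,\infty)$ with positive mass. For large $A$, Lemma~\ref{lem:one}(b) with $I_0=0$ shows that its neurons eventually keep $p\ge1+c$. Then \eqref{eq:bal} and Fatou's lemma give $\lambda\bar r\ge c$. Choose $b$ so large that $\bar r-\bar r_b\le\theta\bar r/4$ and $G((1,b])>\varphi+4\chi$. Any rational $r_0\in(\bar r/(1+\theta),\bar r_b)$ satisfies (i).

(ii) This is Lemma~\ref{lem:one}(b) with $I_0=Kr_0\le1$, $m=b+1$ and $\sigma\le\tau^{-1/3}$.

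(iii) Choose a time after which (i) and (ii) hold and $\sup Kr+\sigma^2\le I_1$. Call a core neuron regular once it has fired twice since then. Its spikes from the second on occur at depth at most $I_1$. A regular neuron therefore has $x\le I_1+M\epsilon$ and $p\le P$, for a constant $P$.

Every neuron with $1<\eta\le b$ becomes regular. If it stopped firing, its depth would tend to $1-\eta<0$, contradicting \eqref{eq:sturm}. This proves both bounds for $X\ge\max(2I_1,M_1\epsilon)$, with a suitable $M_1$ and with $2c_1\le\varphi$.

It remains to treat $\max(2I_1,Y)\le X\le M_1\epsilon$. Put $l=\tau X/(4P^3)$. By (i), the core emits at least $r_0l$ spikes per neuron of the population in $(t,t+l]$. The fraction of core neurons that are not regular at time $t$ but fire later tends to zero as $t\to\infty$. By \eqref{eq:count}, each of them fires a bounded number of times in the interval. So at late times regular neurons supply at least $r_0l/2$ of these spikes, uniformly in $X$.

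A regular neuron that fires in the interval has $x(t)\le I_1+2P^3l/\tau\le X$. Its spikes occur at depths in $[I_1-Y,I_1]$, so the values of $\log p$ at its spikes differ by at most $Y$. By \eqref{eq:bal}, it fires at most $1+(Y+Pl/\tau)/\epsilon\le1+2M_1$ times. Hence $F_t(X)\ge r_0l/(2+4M_1)\ge cX/\epsilon$.
\end{proof}

Since $c\kappa/\tau\le Kr_0\le M\kappa/\tau$, we have $\lambda^{-2}\le MKr_0/A$ and $\tau^{-2/3}\le M(\tau/\kappa^3)^{1/3}Kr_0$. Consequently,
\begin{equation}\label{eq:Y}
Y\le2\theta Kr_0\qquad\text{if }\tau\le a\kappa^3 .
\end{equation}

\subsection{Growth of an arbitrarily small pulse}

The next lemma compares two solutions of the coupled system. It assumes nothing about the distribution of firing phases.

\begin{lemma}\label{lem:grow}
Let $\gamma=\sqrt{3Kr_0/4}\le1$, $\delta>0$ and $T=\gamma^{-1}[10^3+\log(1+1/\delta)]$. Suppose that on $[0,T]$ a reference solution is unstimulated, satisfies Lemma~\ref{lem:calm}(i), and has $Kr-x\le2\theta Kr_0$ for all core neurons. A second solution, marked by tildes, starts from the same state and receives only the pulse $\delta$ at time $0$. Then there is a $t'\in[0,T-2/\gamma]$ with
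\begin{equation}\label{eq:trig}
K\big[\tilde R(t'+2/\gamma)-\tilde R(t')\big]\ge200\gamma .
\end{equation}
Moreover, for each $t\in[0,t']$ there is a $\zeta\in[0,t]$ such that $\tilde x(t)\le x(\zeta)$ for all but a fraction $400\gamma/K$ of the neurons.
\end{lemma}

\begin{proof}
Count spikes and inputs from time zero. Write $I=Kr\le\frac32\gamma^2$ and $\omega^2=2\theta Kr_0$, and put $\ell=1/(10\omega)$. Then $612<\gamma\ell<613$.

\emph{Step 1: a common clock.} Define $\psi(t)$ and $\zeta(t)$ by
\begin{equation}\label{eq:clock}
d\dot\psi=-\psi\,\big[d\tilde H-I(\zeta)\,dt\big],\qquad \dot\zeta=\psi^2,
\end{equation}
with $\psi(0)=1$, $\dot\psi(0-)=0$ and $\zeta(0)=0$. In the variables $\psi$, $\zeta$ and $\dot\psi+\psi\tilde H-H(\zeta)/\psi$, this is a Carath\'eodory system with a locally Lipschitz right side, because $H$ is Lipschitz. It can be solved as long as $\psi>0$ and $\zeta<T$. Put $\rho=\psi^{-2}$ and $q=-\dot\psi/\psi$. Then
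\[
dq=q^2dt+d\tilde H-I(\zeta)\,dt,\qquad \dot\rho=2q\rho,\qquad dt=\rho\,d\zeta .
\]

We compare each perturbed neuron at time $t$ with its reference copy at time $\zeta(t)$. Primes on functions denote derivatives in $\zeta$. The variable $U=(\tilde u-q)/\rho$ blows up exactly at the perturbed spikes, starts at $u(0)$, and satisfies
\begin{equation}\label{eq:U}
U'=\rho^2U^2+I(\zeta)-\tilde x,\qquad (\log\tilde p)'=-\rho\,(\tilde p-1)/\tau .
\end{equation}
The reference copy obeys the same equations with $\rho=1$.

\emph{Step 2: ordering.} As long as $\rho\ge1$, every neuron satisfies
\begin{equation}\label{eq:order}
\tilde n\ge n,\qquad\text{and}\qquad \tilde n=n\ \Longrightarrow\ \tilde x\le x,\ \ U\ge u .
\end{equation}
To see this, note that $D=\log(\tilde p/p)-\epsilon(\tilde n-n)$ is continuous and starts at zero. While $\tilde n\ge n$, the inequality $D>0$ would imply $\tilde p>p$ and hence $D'\le0$. So $D\le0$, which gives $\tilde x\le x$ at equal counts. A stretch of equal counts begins either at $\zeta=0$ with $U=u$, or at a reference spike with $u=-\infty$. On this stretch $U'\ge U^2+I-x$, so $U\ge u$. The reference copy therefore cannot fire first.

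\emph{Step 3: gain.} Define
\[
\Xi(\zeta)=\int_0^\zeta(\rho^2-1)\,d\zeta,\qquad E(t)=K\big[\tilde R(t)-R(\zeta(t))\big],
\]
with $\Xi=0$ for negative arguments. Let $t_*$ be the supremum of the times up to which the clock exists and
\begin{equation}\label{eq:boot}
\rho\ge1,\qquad \Xi(\zeta-\ell)\le\tfrac16\Xi(\zeta),\qquad \Xi\le\ell,\qquad t+\ell\le T,\qquad E<400\gamma .
\end{equation}
Since $q(0)=\delta>0$ and $E(0)=0$, right-continuity gives $t_*>0$.

Let $t<t_*$. Consider a core neuron with a reference spike at $s\in(\zeta,\zeta+\ell]$ that its perturbed copy has not yet fired at time $t$. The variable $z=-1/u$ satisfies $z'=1+(I-x)z^2\le1+\omega^2z^2$ and vanishes at $s$. Integrate backward, using $\tan y\le1.02\,y$ for $0\le y\le0.2$. With $\zeta_-=\max(0,\zeta-\ell)$, we find
\[
0<-z(\xi)\le1.02\,(s-\xi)\qquad\text{for }\zeta_-\le\xi<s .
\]
In particular, there is no other reference spike in this range, so the two counts agree on $[\zeta_-,\zeta]$. There $Z=-1/U$ lies in $[z,0)$ by \eqref{eq:order}, and
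\[
(Z-z)'\ge\rho^2-1+(I-x)(Z+z)(Z-z)\ge\rho^2-1-4.08\,\omega^2\ell\,(Z-z).
\]
Since $e^{-0.0408}>0.96$, integration gives
\[
1.02\,(s-\zeta)>(Z-z)(\zeta)\ge0.96\,[\Xi(\zeta)-\Xi(\zeta-\ell)]\ge0.8\,\Xi(\zeta).
\]
So all core reference spikes in $(\zeta,\zeta+\frac34\Xi]$ have already been fired in the perturbed solution. Together with \eqref{eq:order} and $r_b\ge r_0$, this yields
\begin{equation}\label{eq:gain}
E\ge\tfrac34Kr_0\,\Xi=\gamma^2\Xi .
\end{equation}

\emph{Step 4: feedback.} Integrating the equation for $q$, and using $\rho-1\le(\rho^2-1)/2$, we get
\begin{equation}\label{eq:q}
q=\delta+E+\int_0^tq^2dt-\int_0^\zeta(\rho-1)I\,d\zeta\ \ge\ \delta+E-\tfrac34\gamma^2\Xi\ \ge\ \delta+\tfrac14E .
\end{equation}
Thus $\rho$ is strictly increasing, and $\Xi''=4q\rho^3\ge4\delta+\gamma^2\Xi$. As $\Xi(0)=\Xi'(0)=0$, it follows that
\[
\Xi'\ge\gamma\Xi,\qquad \Xi\ge4\delta\gamma^{-2}(\cosh\gamma\zeta-1).
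\]
On the other hand, \eqref{eq:gain} gives $\Xi\le400/\gamma<\ell$. Hence $\Xi(\zeta-\ell)\le e^{-\gamma\ell}\Xi(\zeta)$ and $\gamma\zeta\le6+\log(1+1/\delta)$. Since $t-\zeta\le\Xi/2$, we also have $\gamma t\le206+\log(1+1/\delta)$.

The clock does not break down at $t_*$. Indeed, $\psi\le1$ is Lipschitz by \eqref{eq:clock}, and $\int\psi^{-2}dt=\zeta+\Xi$ is bounded, so $\psi(t_*)>0$. The first four conditions in \eqref{eq:boot} thus hold strictly at $t_*$. By right-continuity, $E(t_*)\ge400\gamma$.

\emph{Step 5: localization.} If $t_*\le2/\gamma$, take $t'=0$. Otherwise note that $\int_0^{t_*}(\rho-1)\,dt\le\Xi\le400/\gamma$. As $\rho$ is increasing, $\rho(t_*-1/\gamma)\le401$. By \eqref{eq:q},
\[
\int_0^{t_*-1/\gamma}E\,dt\le4\int_0^{t_*-1/\gamma}q\,dt\le2\log401<12 .
\]
So some $t'\in[t_*-2/\gamma,t_*-1/\gamma]$ has $E(t')\le12\gamma$. In both cases $K[\tilde R(t_*)-\tilde R(t')]\ge E(t_*)-E(t')\ge200\gamma$, which proves \eqref{eq:trig}.

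Finally, for $t\le t'$ the nonnegative integer $\tilde n-n$ has mean $E/K<400\gamma/K$. The last assertion now follows from \eqref{eq:order}.
\end{proof}

\subsection{From a small burst to a seizure}

An \emph{$X$-window} is a closed time interval of length $X^{-1/2}$ that carries an input of at least $6\sqrt X$. Let $3J$ be the open interval with the same center as an $X$-window $J$ and three times its length.

A neuron with depth at most $2X$ at the start of $3J$ must fire in $3J$. Otherwise its depth would remain at most $2X$. Applying \eqref{eq:sturm} to the trapezoid that equals one on $J$ and vanishes at the ends of $3J$ would then give $6\sqrt X-\frac{10}3\sqrt X\le2\sqrt X$, which is false.

\begin{lemma}\label{lem:aval}
There are constants $c_2$ and $L_*$, depending only on $G,\varphi,K_0$, with the following property. Let $X_0\le1$ and $L\le c_2\kappa$, and suppose that $[t',t'+L]$ contains an $X_0$-window. Suppose also that for all $t\in[t'-2L,t']$ and $X\ge X_0$,
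\begin{equation}\label{eq:res}
F_t(X)\ge c_1\min(X/\epsilon,1),\qquad\text{and}\qquad F_t(X)\ge\varphi+3\chi\ \text{ if }X\ge M_1\epsilon .
\end{equation}
Then $[t'-2L,t'+3L]$ contains an open interval of length at most $L_*$ in which at least a fraction $\varphi+2\chi$ of the neurons fire.
\end{lemma}

\begin{proof}
Put $c_3=c_1/144$ and $X_*=\max(c_3^2K_0^2,M_1\epsilon)$. Since $\epsilon/K^2\le1/(AK_0)$, we have $X_*\le c_3^2K^2$ for large $A$. We construct windows at the levels $X=4^kX_0$, up to the first level with $X\ge X_*$. All these levels are bounded by a constant.

Let $J$ be the current $X$-window. If it starts after $t'$, replace it by the earliest $X$-window that starts at or after $t'$. An earliest one exists because the input on a closed interval is upper semicontinuous in its position. The next window will lie in the closure of $3J$. As the lengths halve at each step and start from at most $L$, all intervals $3J$ lie in $[t'-2L,t'+3L]$.

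Let $s$ be the left end of $3J$. If $s\le t'$, at least a fraction $F_s(X)$ of the neurons fire in $3J$.

If $s>t'$, no $X$-window starts in $[t',s]$. Cover this interval by at most $4L\sqrt X$ intervals of length $X^{-1/2}$. The input in it is then at most $24LX$, so the mean number of spikes is at most $24LX/K$. A core neuron whose depth rises from at most $X$ at time $t'$ to more than $2X$ at time $s$ must fire at least $\max(1,cX/\epsilon)$ times. The fraction of such neurons is at most
\[
\frac{24LX}{K\max(1,cX/\epsilon)}\le M\frac L\kappa\min(X/\epsilon,1)\le\min(c_1/2,\chi)\,\min(X/\epsilon,1),
\]
if $c_2$ is small enough. All other neurons counted by $F_{t'}(X)$ fire in $3J$.

In either case the fraction firing in $3J$ is at least $\frac12c_1\min(X/\epsilon,1)$. If $X\ge X_*$, it is at least $\varphi+2\chi$, and we are done with $L_*=3/(c_3K_0)$. If $X<X_*$, the input in $3J$ is at least
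\[
\tfrac12c_1\sqrt X\,\min\big(\kappa\sqrt X,\;K/\sqrt X\big)\ge72\sqrt X .
\]
Here we used $\kappa\sqrt X\ge\kappa/L\ge1/c_2$, with $c_2\le c_3$, and $K/\sqrt X\ge1/c_3$. One of the six equal parts of the closure of $3J$ is therefore a $4X$-window.
\end{proof}

\section{Control of switching dynamics}\label{sec:switch}

\subsection{Pulses that evoke a seizure}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Place the pulse at time zero. We take it so late that Lemma~\ref{lem:calm} holds for the unstimulated solution from time $-2L$ on, where $L$ is chosen below and does not depend on $\delta$. For a stationary state this is no restriction.

(a) By \eqref{eq:Y}, Lemma~\ref{lem:grow} applies. Put $L=2/\gamma$ and $X_0=16\gamma^2\ge\max(2I_1,Y)$. By \eqref{eq:trig}, one of the eight equal parts of $[t',t'+L]$ carries an input of at least $25\gamma$, and so is an $X_0$-window.

Since $\gamma$ is of order $\sqrt{\kappa/\tau}$, we have $\gamma\le MA^{-1/2}$ and $\gamma\kappa\ge ca^{-1/2}$. Thus $X_0\le1$ and $L\le c_2\kappa$. The exceptional fraction in Lemma~\ref{lem:grow} is
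\[
\frac{400\gamma}K=\frac{25}{\gamma\kappa}\,\frac{X_0}\epsilon ,
\]
which is smaller than both $\chi$ and $c_1\min(X_0/\epsilon,1)$. Lemma~\ref{lem:calm}(iii) therefore gives \eqref{eq:res} for the perturbed solution. Lemma~\ref{lem:aval} yields an interval that ends before time $T+4/\gamma\le M\sqrt{\tau/\kappa}\log(2+1/\delta)$.

(b) For $\tau\ge a\kappa^3$, both $2I_1$ and $Y$ are at most $X_0=M_a/\kappa^2$, where $M_a$ depends also on $a$. Enlarge $M_a$ so that $L=X_0^{-1/2}\le\min(c_2,1/3)\,\kappa$. For large $A$ we have $X_0\le1$, and a pulse $\delta\ge A/\kappa$ makes $[0,L]$ an $X_0$-window. The pulse does not change the depths at time zero, so Lemma~\ref{lem:aval} applies with $t'=0$.

In both cases, the fraction of neurons that fire in the resulting interval before the pulse is at most $2r_0L_*\le M/A<\chi$. The part of the interval after the pulse is therefore a seizure.
\end{proof}

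\begin{corollary}
Sample the neurons of \eqref{eq:net} independently from a stationary asynchronous state. At time zero apply a fixed pulse as in Theorem~\ref{thm:main}(a) or (b). Almost surely, every sufficiently large network has a seizure within the stated time.
\end{corollary}

\begin{proof}
Otherwise a subsequence of networks without such a seizure converges to a mean-field solution, by Proposition~\ref{prop:ex}. That solution has a seizure on some open interval. Firing in an open interval is an open condition on the initial state and the input. By weak convergence, all large networks of the subsequence have a seizure on the same interval, a contradiction.
\end{proof}

\subsection{Vanishing random stimulation}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
Fix an integer $k_0$ and a rational $r_0$ in the range of Lemma~\ref{lem:calm}. Let $\mathcal E$ be the event that Lemma~\ref{lem:calm}(i) holds from $t_{k_0}$ on. A solution that settles belongs to one of these countably many events, so it suffices to show that $\mathcal E$ is null.

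The waiting time in Lemma~\ref{lem:one}(b) is uniform over the core, and the stimulus remaining after $t_k$ is at most $2^{1-k}\sigma_0$. Hence Lemma~\ref{lem:calm}(ii) holds on $\mathcal E$ after some deterministic time. Take $k$ so large that $t_k$ exceeds this time.

Consider two realizations in $\mathcal E$ that have the same input before $t_k$ and whose $k$th pulses differ by $\delta>0$. Use the one with the smaller pulse as the reference in Lemma~\ref{lem:grow}, which is allowed by \eqref{eq:Y}. If $T<t_{k+1}-t_k$, the other satisfies \eqref{eq:trig}. This is impossible, because $Kr\le\frac32\gamma^2$ on $\mathcal E$. Thus $T\ge3k^2$, which for large $k$ implies $\delta\le e^{-\gamma k^2}$.

Given the past, the values of $\delta_k$ compatible with $\mathcal E$ therefore lie in an interval of length $e^{-\gamma k^2}$. As $\delta_k$ is independent of the past, $\Pr(\mathcal E)\le2^k\sigma_0^{-1}e^{-\gamma k^2}$. Now let $k\to\infty$.
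\end{proof}

\subsection{Pulses that are tolerated}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Put $\sigma=2a/\kappa$ and $I_*=Kr_*\le1$. Let
\[
h(t)=\delta+K\big[\tilde R(t)-r_*t\big]
\]
be the excess input after the pulse, where $\delta\le\sigma/2$. We claim that if $t\le\tau$ and $|h|\le\sigma$ on $[0,t)$, then
\begin{equation}\label{eq:claim}
K\,\big|\tilde R(t)-r_*t\big|\le\sigma/4 .
\end{equation}
The claim gives $|h(t)|\le3\sigma/4$, so by right-continuity \eqref{eq:claim} holds on all of $[0,\tau]$. The mean number of spikes in any subinterval of length $L_*$ is then at most $r_*L_*+\sigma/(2K)<\varphi$, which proves (c).

To prove the claim, set $h=0$ at negative times and freeze $h$ at $h(t-)$ from time $t$ on. This does not change the counts up to time $t$. For large $A$ we have $\tau^{-1/3}\le\sigma$, $\sigma^2\le\epsilon$ and $\lambda^{-1}\le\sigma^3/\epsilon\le\sigma$.

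Write $\mu=\eta+I_*$. Resting neurons with $\mu<1-\sigma^2$ never fire, since $u-h$ cannot cross zero. By Lemma~\ref{lem:one}, applied from the distant past, all other spikes have $\Phi(p)\le\mu+\sigma^2$. For $\mu>1$ they also have $\Phi(p)\ge\mu(1-M\sigma^2)$.

For a neuron with $\mu>1$, let $s_k$ be the value of $\log p$ at its $k$th perturbed spike, and $s_*$ the value at its unperturbed spikes. Since $p\Phi'\ge\Phi$ and $\Phi\le p^2$, there is a $\beta=M\sigma^2\le1/4$ such that
\[
|s_k-s_*|\le\beta,\qquad s_*\ge\tfrac12\log\mu-\beta .
\]

The neurons with $1-\sigma^2\le\mu<e^{10\beta}$ form a fraction of at most $M\beta$. They keep $p-1\le M\epsilon$, so by \eqref{eq:bal} each fires at most $M$ times up to time $\tau$, with or without the pulse. They contribute at most $M\beta$ to $|\tilde R(t)-r_*t|$.

For the neurons with $\log\mu\ge10\beta$ we have $s_*\ge\frac25\log\mu\ge4\beta$. Define
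\[
\Lambda(s)=-\log(1-e^{-s}),\qquad Q(s)=\Lambda(s)-\Lambda(s+\epsilon)=\int_s^{s+\epsilon}\frac{dy}{e^y-1}.
\]
Between spikes, $\Lambda(\log p)$ grows at rate $1/\tau$. So the $k$th perturbed spike occurs at the time
\[
\tau\Big[\Lambda(s_k)-\Lambda(\log p(0))+\sum_{i<k}Q(s_i)\Big].
\]
The unperturbed spike times are obtained by replacing every $s_i$ by $s_*$, and the unperturbed period is $\tau Q(s_*)$.

Put $\beta_*=\beta(1+1/s_*)\le1/2$. From $|\Lambda'(s)|\le1/s$ and $|\Lambda''/\Lambda'|\le1+1/s$ we obtain
\[
|\Lambda(s_k)-\Lambda(s_*)|\le2\beta_*,\qquad \Big|\log\frac{Q(s_k)}{Q(s_*)}\Big|\le2\beta_* .
\]
If either version of the $k$th spike occurs by time $\tau$, the corresponding sum of $Q$ values is at most $3$. The two spike times then differ by at most $M\tau\beta_*$. Hence $|\tilde n(t)-n(t)|$ is at most the number of unperturbed spikes within $M\tau\beta_*$ of $t$. Its average over the uniform phase is at most
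\[
\frac{M\beta_*}{Q(s_*)}\le M\beta\Big(\frac{e^{s_*}}\epsilon+\frac1{s_*}\Big)\le M\beta\Big(\frac{\sqrt\mu}\epsilon+\frac1{\log\mu}\Big),
\]
where we used $1/Q(s)\le(e^{s+\epsilon}-1)/\epsilon\le3(e^s-1)/\epsilon+2$.

Finally, average over $\eta$ using \eqref{eq:G}, and recall that $\epsilon\log\kappa\le1$. This gives
\[
K\,\big|\tilde R(t)-r_*t\big|\le MK\sigma^2\Big(\frac1\epsilon+\log\frac1\sigma\Big)\le Ma\Big(1+\log\frac1a\Big)\sigma .
\]
For small $a$, this is \eqref{eq:claim}.
\end{proof}

\section{Summary and discussion}\label{sec:sum}

We have shown that, under \eqref{eq:G} and \eqref{eq:stand}, the effect of slow ATP production depends on whether the neurons share their ATP. Let $\Theta$ be the infimum of the pulse sizes that evoke a seizure from a stationary asynchronous state within a time $\tau$. Theorem~\ref{thm:main} and Proposition~\ref{prop:pool} give
\[
\begin{array}{ll}
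\Theta\le2\exp(-\sqrt{\kappa\tau}/A) & \text{for individual stores, }A\kappa\le\tau\le a\kappa^3,\\[3pt]
a/\kappa\le\Theta\le A/\kappa & \text{for individual stores, }\tau\ge A\kappa^3,\ \epsilon\log\kappa\le1,\\[3pt]
\Theta\ge c\sqrt{\epsilon\tau} & \text{for a shared pool, Lorentzian }G,\ \tau\ge A\kappa .
\end{array}
\]
In the first case the threshold is exactly zero once the time limit is dropped. With a shared pool, slowing the production raises the threshold without bound. With individual stores, no further slowing raises it above order $1/\kappa$.

The window of vanishing threshold is nonempty for any fixed $K>0$ when spikes are cheap enough, and for $\epsilon=1$ when the coupling is strong enough. It consists of slow recovery times and low background rates. At fixed heterogeneity, slow adaptation therefore does not by itself justify pooling, and a low firing rate is no evidence of protection. This agrees in direction with the simulations of Refs.~\onlinecite{Cunningham,Ching,Joo} and with the mechanism identified in Ref.~\onlinecite{PCM}.

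The results have several limits. We have not computed $a$ and $A$, so we make no claim about the particular parameter values simulated in Ref.~\onlinecite{EFK}. Theorem~\ref{thm:main}(c) covers one production time and does not establish stability for all times. Theorem~\ref{thm:never} excludes convergence of the rates, but it does not show that full seizures recur. Proving recurrence is the natural next problem.

The model also omits inhibition, synaptic filtering, individual noise, and the direct action of ketone bodies on synapses \cite{LY}. Our theorems thus say nothing against the clinical efficacy of the diet. They show that, within the model \eqref{eq:net} and the stated parameter range, slower ATP production alone does not yield a robust asynchronous state. A theory of the therapy at the level of individual cells needs a further ingredient, such as a resource shared between neurons or a weakening of excitatory transmission.

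\begin{thebibliography}{99}
\bibitem{OA} E. Ott and T. M. Antonsen, ``Low dimensional behavior of large systems of globally coupled oscillators,'' Chaos \textbf{18}, 037113 (2008).
\bibitem{LBS} T. B. Luke, E. Barreto, and P. So, ``Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons,'' Neural Comput. \textbf{25}, 3207 (2013).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, ``Macroscopic description for networks of spiking neurons,'' Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{Gast} R. Gast, H. Schmidt, and T. R. Kn\"osche, ``A mean-field description of bursting dynamics in spiking neural networks with short-term adaptation,'' Neural Comput. \textbf{32}, 1615 (2020).
\bibitem{Ferrara} A. Ferrara, D. Angulo-Garcia, A. Torcini, and S. Olmi, ``Population spiking and bursting in next-generation neural masses with spike-frequency adaptation,'' Phys. Rev. E \textbf{107}, 024311 (2023).
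\bibitem{EFK} S. Eydam, I. Franovi\'c, and L. Kang, ``Control of seizure-like dynamics in neuronal populations with excitability adaptation related to ketogenic diet,'' arXiv:2402.04388 (2024).
\bibitem{LY} A. Lutas and G. Yellen, ``The ketogenic diet: metabolic influences on brain excitability and epilepsy,'' Trends Neurosci. \textbf{36}, 32 (2013).
\bibitem{Cunningham} M. O. Cunningham \emph{et al.}, ``Neuronal metabolism governs cortical network response state,'' Proc. Natl. Acad. Sci. USA \textbf{103}, 5597 (2006).
\bibitem{Ching} S. Ching, P. L. Purdon, S. Vijayan, N. J. Kopell, and E. N. Brown, ``A neurophysiological--metabolic model for burst suppression,'' Proc. Natl. Acad. Sci. USA \textbf{109}, 3095 (2012).
\bibitem{Joo} P. Joo, H. Lee, S. Wang, S. Kim, and A. G. Hudetz, ``Network model with reduced metabolic rate predicts spatial synchrony of neuronal activity,'' Front. Comput. Neurosci. \textbf{15}, 738362 (2021).
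\bibitem{vVH} C. van Vreeswijk and D. Hansel, ``Patterns of synchrony in neural networks with spike adaptation,'' Neural Comput. \textbf{13}, 959 (2001).
\bibitem{PCM} B. Pietras, P. Clusella, and E. Montbri\'o, ``Low-dimensional model for adaptive networks of spiking neurons,'' arXiv:2410.03657 (2024).
\bibitem{CLS} Q. Cormier, E. L\"ocherbach, and V. Schmutz, ``On large networks of integrate-and-fire neurons with short-term synaptic plasticity,'' arXiv:2607.16017 (2026).
\bibitem{Hartman} P. Hartman, \emph{Ordinary Differential Equations}, 2nd ed. (SIAM, Philadelphia, 2002), Chap.~XI.
\bibitem{Haberman} R. Haberman, ``Slowly varying jump and transition phenomena associated with algebraic bifurcation problems,'' SIAM J. Appl. Math. \textbf{37}, 69 (1979).
\end{thebibliography}

\end{document}
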